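# HOW LARGE A BARRIER UPDATE CAN ONE CENTERING STEP SUSTAIN?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Darvay, Papp and Takács proved that an infeasible full-Newton step method with the square root direction needs only one centering step per major iteration when the barrier update is $\theta=1/(8n)$. We ask which constant updates it can sustain near the optimum, and what the centering step contributes. If the primal and dual solutions are unique, the threshold is $3/4$. Below it, no run breaks down once the barrier parameter is small; above it, almost every run breaks down. Without uniqueness, for $n\ge3969$ there is a problem on which every run breaks down for all $42/\sqrt n\le\theta\le2/3$, with any positive number of centering steps. Without centering steps, the method has a locally attracting regime for $\theta<2/3$, which is unstable for $\theta>2/3$. Finally, if the feasibility step aims at $(1-\theta/2)^2\mu$ instead of $\mu$, one centering step locally sustains every $\theta<1$. For the usual large starting point, this gives a variant with the original iteration bound and convergence of R-order at least $4/3$. Throughout, both problems are feasible, and the constraint matrix has full row rank, more columns than rows and no zero column.

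## 1. Introduction

In this paper, we study the final phase of a full-Newton step infeasible interior-point method (IIPM) for linear optimization (LO). Roos [15] introduced such methods, with one feasibility step and a few centering steps in each major iteration. Gu et al. [6] aimed the feasibility step at the updated barrier parameter, and Roos [16] later removed the centering steps. Darvay [3] derived a new direction by applying the square root to the centering equation. Darvay, Papp and Takács [4] showed that one centering step suffices with this direction. Recently, Lee and Yun [11] treated a whole class of transformations. All these IIPMs use an update $\theta$ of order $1/n$. Gu and Roos [7] refuted a conjecture that would have allowed the order $1/\sqrt n$.

The experiment in [4], which uses damped steps, takes $\theta=1/2$ and finds the same number of major iterations with one centering step as with three. This suggests a question that, to our knowledge, has not been studied. Which constant updates can the full-step method sustain near the optimum, and does centering help? Under the assumptions of Section 2, we prove the following.

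- If the primal and dual solutions are unique, the threshold for the method of [4] is $3/4$ (Theorem 5.4).
- In general, $\theta\le1/(3\sqrt n)$ is eventually safe near the central path. However, for large $n$ there is a problem on which every run breaks down when $42/\sqrt n\le\theta\le2/3$ (Theorems 6.1 and 6.2).
- With no centering step, the threshold of local stability is $2/3$ on every problem (Theorem 7.2). Thus centering steps can be harmful.
- After a change in the target of the feasibility step, one centering step locally sustains every $\theta<1$ and permits superlinear convergence (Theorems 8.2 and 8.3).

Our positive results for constant $\theta$ are local: they apply once the barrier parameter is below a level that depends on the data.

The closest earlier results concern affine scaling, where the step fraction $2/3$ is critical [8, 19]. Bruin et al. [2] analysed the bifurcations of a primal-dual affine scaling model in which the second-order terms are dropped, and compared it with the algorithm numerically. Our statements concern the algorithm itself. The splitting into large and small variables used below is classical [1, 18]. For the standard direction, even quadratic convergence from infeasible points is known [14]. Our superlinear result is new only in that it uses full square root steps.

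Products, quotients and scalar functions of vectors are taken componentwise. We write $e$ for the all-one vector and $\|\cdot\|$ for the Euclidean norm. We use the functions
$$g(t)=\sqrt{t(2-t)}\quad(0\le t\le2),\qquad \psi(t)=1-\sqrt{1-t^2}\quad(0\le t\le1).$$
On $[0,1]$, $\psi$ is the inverse of $g$. We put $\lambda=1/\sqrt{1-\theta}$.

Sections 2 and 3 describe the problems and the algorithm, and Section 4 introduces coordinates that remain regular at the optimum. Sections 5–7 establish the thresholds. Section 8 presents the modified algorithm.

## 2. The Perturbed Problems

Consider the pair
$$(P)\quad\min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\quad\max\{b^Ty: A^Ty+s=c,\ s\ge0\}.$$
We assume that both problems are feasible, that $A\in\mathbb R^{m\times n}$ has rank $m<n$, and that $A$ has no zero column. By the Goldman–Tucker theorem, there is an optimal pair $(\bar x,\bar s)$ with $\bar x+\bar s>0$.

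As in [4], let $\zeta>0$, $r_b^0=b-\zeta Ae$ and $r_c^0=c-\zeta e$. For $0<\nu\le1$, let $\mathcal F_\nu$ be the set of pairs $(x,s)$ such that, for some $y$,
$$Ax=b-\nu r_b^0,\qquad A^Ty+s=c-\nu r_c^0 .$$
Let $\mathcal F_\nu^+$ be its strictly positive part. The barrier parameter at level $\nu$ is $\mu=\nu\zeta^2$, and proximity is measured by
$$\sigma=\sigma(xs,\mu)=\|e-v\|,\qquad v=\sqrt{xs/\mu}.$$

In the proofs we divide $b$, $c$ and the iterates by $\zeta$. Thus $\zeta=1$, $\mu=\nu$ and
$$\mathcal F_\nu=(1-\nu)(\bar x,\bar s)+\nu(e,e)+\ker A\times\operatorname{range}A^T. \tag{1}$$
The terms *null* and *almost every* refer to Lebesgue measure on this $n$-dimensional affine space.

## 3. The Primal-Dual Algorithm

Let $0<r\le1$ and $\beta>0$. A *step of type* $(r,\beta)$ sends $(x,s)\in\mathcal F_\nu^+$ to the unique $(x',s')\in\mathcal F_{r\nu}$ such that
$$s(x'-x)+x(s'-s)=2\left(\sqrt{\beta\mu\,xs}-xs\right). \tag{2}$$
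It *succeeds* if $x'>0$ and $s'>0$. A centering step has type $(1,1)$.

> **Algorithm** $\mathcal A(\theta,\beta,k)$
>
> *Let $0<\nu\le1$, $\mu=\nu\zeta^2$ and $(x,s)\in\mathcal F_\nu^+$.*
>
> **repeat**
> &emsp;take a feasibility step of type $(1-\theta,\beta)$;
> &emsp;$\mu:=(1-\theta)\mu$; $\nu:=(1-\theta)\nu$;
> &emsp;take $k$ centering steps.

FIGURE 1. Infeasible algorithm with a constant update

The method of [4] is $\mathcal A(\theta,1,1)$. We omit the stopping test. A run is *infinite* if all its steps succeed; otherwise it *breaks down*.

The next lemma refines identity (22) of [4]. The same form of the iterates occurs in Permenter's log-domain method [13, Lemma 3.3].

**Lemma 3.1** *Let $d=\sqrt{x/s}$ and $w=(x'/x)\,v/\sqrt\beta$. Then*
$$x'=\sqrt{\beta\mu}\;dw,\qquad s'=\sqrt{\beta\mu}\;(2e-w)/d .$$
*Hence the step succeeds if and only if $0<w<2e$, and then $\sqrt{x's'/(\beta\mu)}=g(w)\le e$.*

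**Proof.** Division by $\sqrt{xs}$ turns (2) into $x'/d+ds'=2\sqrt{\beta\mu}\,e$. □

**Lemma 3.2** ([3]; see [4, Lemmas 3.1 and 3.2]) *If $\sigma<1$, then a centering step succeeds, and the new proximity is at most $\psi(\sigma)\le\sigma^2$.*

**Lemma 3.3** *The initial point of a successful step of a given type is determined by its endpoint and the signs of $w-e$. The points that such a step sends into a given null subset of $\mathcal F^+_{r\nu}$ form a null set.*

**Proof.** We have $w=e\pm\sqrt{e-x's'/(\beta\mu)}$ and $d=x'/(\sqrt{\beta\mu}\,w)$. The pair $(x,s)$ solves the nonsingular linear system $x=d^2s$ in $\mathcal F_\nu$, so it is a smooth function of $d$. This proves the first claim. It also shows that the inverse branches are smooth where all $w_i\ne1$.

It remains to show that $w_i=1$ only on a null set. Fix $(\tilde x,\tilde s)\in\mathcal F_{r\nu}$, and let $\Pi$ be the orthogonal projection onto $\ker(A\operatorname{diag}d)$. By Lemma 3.1,
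$$w=2\Pi e+(\beta\mu)^{-1/2}\big[(I-\Pi)(\tilde x/d)-\Pi(d\tilde s)\big].$$
This is a rational function of $d$, and its three terms are homogeneous of degrees $0$, $-1$ and $1$. Hence $w_i\equiv1$ would force $(\Pi e)_i\equiv1/2$. But $A(d\,\Pi e)=0$, $\|\Pi e\|\le\sqrt n$, and the $i$th column of $A$ is nonzero. Thus $(\Pi e)_i\to0$ as $d_i\to\infty$. □

## 4. The Algorithm near the Optimal Set

Put $(p_i,\nu q_i)=(x_i,s_i)$ if $\bar x_i>0$, and $(p_i,\nu q_i)=(s_i,x_i)$ otherwise. Then $v=\sqrt{pq}$. Let $\bar p=\bar x+\bar s$.

**Lemma 4.1** *There are a subspace $U$, with $V=U^\perp\ne\{0\}$, and a skew-symmetric map $M:V\to V$ such that $\mathcal F_\nu$ is parametrized by*
$$p=\bar p+\xi+\nu(e-\bar p+M\eta),\qquad q=e+\eta,\qquad z=(\xi,\eta)\in U\times V. \tag{3}$$
*If the optimal pair is unique, then $U=\{0\}$.*

**Proof.** Let $W$ be the space $\ker A\times\operatorname{range}A^T$ after the same exchange of coordinates. Then $\dim W=n$, and $\xi^T\eta=0$ for all $(\xi,\eta)\in W$.

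Let $U=\{\xi:(\xi,0)\in W\}$, and let $V$ be the projection of $W$ onto its second factor. Then $\dim U+\dim V=n$. If $\xi\in U$ and $(\xi',\eta)\in W$, then $(\xi+\xi')^T\eta=0=\xi'^T\eta$. Hence $V=U^\perp$. Choose a linear map $M:V\to V$ with $(M\eta,\eta)\in W$. Then $\eta^TM\eta=0$, and (3) follows from (1).

If $V=\{0\}$, every column of $A$ with $\bar x_i>0$ vanishes. So $\bar x=0$, and then $\ker A=\{0\}$, contrary to $m<n$. Finally, every small $\xi\in U$ gives an optimal pair $(\bar p+\xi,0)$. □

In these coordinates, (2) becomes
$$qp'+r\,pq'=2\sqrt{\beta pq}, \tag{4}$$
where $p',q'$ are given by (3) at level $r\nu$. Since (2) is symmetric in $x_i$ and $s_i$, Lemmas 3.1 and 3.3 apply with $w=(p'/p)v/\sqrt\beta$. In particular, $g(w)^2=rp'q'/\beta$.

Formula (3) also makes sense at $\nu=0$, where it describes the sets $\bar p+U$ and $e+U^\perp$. Both contain positive vectors. By the existence and uniqueness of weighted centers [10], for every vector $t>0$ there is exactly one point $z_t$ at level $0$ with $p,q>0$ and $pq=t$.

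**Lemma 4.2** (a) *The solution $z'$ of (4) is a smooth function of $(z,\nu)$ on the open set where $p,q>0$, including at $\nu=0$.*

(b) *If $0\le\nu\le1$, $p,q>0$ and $pq\le Ce$, then $p$, $q$ and $z$ are bounded in terms of $C$ and the data.*

(c) *If $p,q>0$, $\nu\to0$ and $pq\to t>0$, then $z\to z_t$.*

**Proof.** (a) The homogeneous system is $q(\xi'+r\nu M\eta')+rp\eta'=0$. Its inner product with $\eta'/q$ gives $\sum_i p_i\eta_i'^2/q_i=0$. Hence $\eta'=0$ and $\xi'=0$.

(b) Let $p_\nu=(1-\nu)\bar p+\nu e$. By (3), $(p-p_\nu)^T(q-e)=0$, that is,
$$e^Tp+p_\nu^Tq=p^Tq+e^Tp_\nu .$$
The components of $p_\nu$ are bounded away from zero, so the claim follows.

(c) This follows from (b) and the uniqueness of $z_t$. □

**Lemma 4.3** *There is a constant $K$, depending only on the data, with the following property. For a step of type $(r,\beta)$ from a point with $\sigma\le1/2$, put*
$$d=\sqrt{p/q},\qquad \alpha=p'/d-v,\qquad \gamma=dq'-v,\qquad f=2\sqrt\beta\,e-(1+r)v .$$
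*Then $\|\alpha-r\gamma\|\le\|f\|+K\nu$ and $r\|\alpha-\gamma\|\le\|f\|+K\nu$.*

**Proof.** By (4), $\alpha+r\gamma=f$. By (3), $\gamma=d(\eta'-\eta)$ and $\alpha=\alpha_0+\alpha_1$, where
$$d\alpha_0=\xi'-\xi+r\nu M(\eta'-\eta),\qquad d\alpha_1=-(1-r)\nu(e-\bar p+M\eta).$$
Lemma 4.2(b) and $pq\ge e/4$ bound $\eta$ and $1/d$. Hence $\|\alpha_1\|\le K\nu/2$ for a suitable $K$. Since $\alpha_0\perp\gamma$,
$$r\|\alpha_0-\gamma\|\le\|\alpha_0-r\gamma\|=\|\alpha_0+r\gamma\|\le\|f\|+K\nu/2 .$$
The triangle inequality gives both claims. □

## 5. Problems with a Unique Solution

In this section the optimal pair is unique. Thus $U=\{0\}$, and $q$ is a coordinate on $\mathcal F_\nu$.

**Lemma 5.1** *Fix $r$ and $C$. For small $\nu$, a step of type $(r,1)$ from a point with $pq\le Ce$ satisfies $w=\rho v$, where $\rho=p'/p=e+O(\nu)$. If it succeeds, its Jacobian determinant in the coordinates $\sqrt q$ has absolute value*
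$$(1+O(\nu))\prod_{i=1}^n r^{-1/2}|g'(w_i)| .$$

**Proof.** By Lemma 4.2(b), $q$ is bounded, so $p=\bar p+O(\nu)$. Let $P=\operatorname{diag}p$ and $Q=\operatorname{diag}q$. Equation (4) is a linear system for $q'$ with bounded right-hand side and matrix
$$r(P+\nu QM)=r\operatorname{diag}\bar p+O(\nu).$$
Hence $q'$ is bounded and $p'=\bar p+O(\nu)$.

Now differentiate (4), using $\mathrm dp=\nu M\,\mathrm dq$, $\mathrm dp'=r\nu M\,\mathrm dq'$ and $rq'=2q/v-\rho q$. We obtain
$$r(P+\nu QM)\,\mathrm dq'=\operatorname{diag}\Big(\frac{e-w}{v}\Big)(P-\nu QM)\,\mathrm dq .$$
So in the coordinates $q$ the absolute determinant is $(1+O(\nu))\prod_i|1-w_i|/(rv_i)$. Passing to $\sqrt q$ multiplies it by the product of the components of $\sqrt{q/q'}=\sqrt{r\rho}\,v/g(w)$. Finally, $|g'(t)|=|1-t|/g(t)$. □

Thus, in the limit, a major iteration of $\mathcal A(\theta,1,1)$ acts on each $v_i$ as the map $t\mapsto g(\lambda g(t))$. Suppose that $\theta>3/4$, so that $\lambda>2$. Fix $\tau$ with $\psi(2/\lambda)<\tau<1$, and let $I=[0,\tau]$. The inverse branches of the map are
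$$\phi_\pm(t)=\psi\Big(\frac{1\pm\sqrt{1-t^2}}{\lambda}\Big).$$
They are analytic near $I$ and strictly monotone on $I$. They map $I$ onto disjoint subintervals of $[0,\psi(2/\lambda)]$. For a word $\omega\in\{+,-\}^j$, let $\phi_\omega$ be the corresponding composition.

**Lemma 5.2** *There are $C$ and $\kappa<1$ such that $|\phi_\omega'|\le C\kappa^j$ on $I$ for all words $\omega$ of length $j$.*

**Proof.** Let $\chi(t)=(t(1-t^2))^{-1/2}$. For $0<t<1$, put $u=1\pm\sqrt{1-t^2}$, $a=u/\lambda$ and $v=\psi(a)=\phi_\pm(t)$; here $v$ is a scalar. Using $a^2=v(2-v)$, we find
$$R:=\frac{\chi(t)}{\chi(v)\,|\phi_\pm'(t)|}=\frac{u}{t^{3/2}}\cdot\frac{(1-v)\sqrt{1-v^2}}{(2-v)\sqrt v}.$$
The last factor decreases in $v$. For fixed $t$ and $u$, the value $v$ decreases in $\lambda$. Hence it suffices to bound $R$ from below at $\lambda=2$.

There $u=2a$ and $t^2=4a(1-v)^2/(1+a)$, so
$$R^4=\frac{(1+v)^2(1+a)^3}{4(2-v)^2a^3}\ge\frac3{16}\cdot\frac{(1+a)^3}{a}\ge\frac{81}{64}.$$
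We used $(1+v)^2-3a^2=(1-2v)^2\ge0$, $2-v\le2$ and $(1+a)^3\ge27a/4$.

Let $\kappa=(64/81)^{1/4}$. Since $\phi_\pm'(0)=0$, we can choose $C\ge1$ so large that $|\phi_\pm'(t)|\le\kappa$ whenever $t\in I$ and $\chi(t)>C$. The function $\chi_C=\min(\chi,C)$ then satisfies
$$\chi_C(\phi_\pm(t))\,|\phi_\pm'(t)|\le\kappa\,\chi_C(t)\qquad(t\in I).$$
Since $1\le\chi_C\le C$, the chain rule finishes the proof. □

The next proof uses the compactness of transfer operators on analytic functions, an idea due to Ruelle [17].

**Lemma 5.3** *There is an integer $J$ such that $\sum_{|\omega|=J}|\phi_\omega'(t)|\le1/2$ for all $t\in I$.*

**Proof.** Choose $j$ with $C\kappa^j\le1/2$. For small $\varepsilon$, all $\phi_\omega$ with $|\omega|=j$ are holomorphic and satisfy $|\phi_\omega'|\le3/4$ on the complex $\varepsilon$-neighbourhood $\Omega$ of $I$. Hence they map $\Omega$ into a compact subset of itself. Define
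$$\mathcal LF=\sum_{|\omega|=j}\pm\,\phi_\omega'\cdot(F\circ\phi_\omega),$$
with signs chosen so that $\pm\phi_\omega'\ge0$ on $I$. By Montel's theorem, $\mathcal L$ is compact on the space of bounded holomorphic functions on $\Omega$.

Let $\mathcal LF=\Lambda F$ with $F\ne0$. The intervals $\phi_\omega(I)$ are disjoint and miss $(\psi(2/\lambda),\tau]$, and $F$ has isolated zeros. Therefore
$$|\Lambda|\int_I|F|\le\sum_\omega\int_{\phi_\omega(I)}|F|<\int_I|F| .$$
So the spectral radius of $\mathcal L$ is less than one. Consequently $\mathcal L^l1=\sum_{|\omega|=jl}|\phi_\omega'|$ tends to zero uniformly on $I$ as $l\to\infty$. □

**Theorem 5.4** *Suppose that (P) and (D) have unique optimal solutions.*

(a) *Let $\theta<3/4$ and $k\ge1$. There is $\nu_0>0$ such that every run of $\mathcal A(\theta,1,k)$ that starts with $\nu\le\nu_0$ and $xs\le\mu e$ is infinite. The last inequality holds after every successful major iteration.*

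(b) *Let $\theta>3/4$. For every $0<\nu\le1$, the run of $\mathcal A(\theta,1,1)$ breaks down from almost every point of $\mathcal F_\nu^+$.*

**Proof.** (a) By Lemma 3.1, the first centering step starts from $v\le\lambda e$, and every other step starts from $v\le e$. Since $\lambda<2$, Lemma 5.1 gives $0<w<2e$ in every step when $\nu$ is small.

(b) Let $E_j$ be the set of points at level $(1-\theta)^j\nu$ that satisfy $pq\le e$ and have an infinite run. We measure volume in the coordinates $\sqrt q$. The volumes of the sets $E_j$ are bounded, by Lemma 4.2(b). Below, $o(1)$ refers to $j\to\infty$ and is uniform in the point.

Consider one major iteration from a point of $E_j$. Let $w$ belong to the feasibility step and $\tilde w$ to the centering step, and let $t=g(\tilde w)$ be the next value of $v$. Lemma 5.1 gives
$$w=v+o(1)\le e+o(1),\qquad \tilde w=\lambda g(w)+o(1),\qquad \tilde w<2e .$$
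So $g(w)\le(2/\lambda)e+o(1)$, which keeps each $w_i$ away from $1$. Hence, for large $j$,
$$w<e,\qquad v\in I^n,\qquad v_i=\phi_\pm(t_i)+o(1),$$
where the sign is that of $\tilde w_i-1$. Also $t\in I^n$, because the next point lies in $E_{j+1}$.

We have
$$\frac1{|g'(\tilde w_i)|}=\frac{t_i}{\sqrt{1-t_i^2}},\qquad \frac1{|g'(w_i)|}=\psi'(\tilde w_i/\lambda)+o(1).$$
By Lemma 5.1, the reciprocal of the absolute Jacobian determinant of the major iteration is therefore $\prod_i|\phi_\pm'(t_i)|+o(1)$.

Now follow $J$ major iterations, and split $E_j$ into $2^{nJ}$ parts according to the sign words $\omega_1,\dots,\omega_n$ of the coordinates. By Lemma 3.3, each part is mapped injectively into $E_{j+J}$. The reciprocal determinant is $\prod_i|\phi_{\omega_i}'(t_i)|+o(1)$, where $t$ now belongs to the final point. Changing variables and summing over the parts, we get from Lemma 5.3
$$\operatorname{vol}E_j\le(2^{-n}+o(1))\operatorname{vol}E_{j+J}\le\tfrac34\operatorname{vol}E_{j+J}$$
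for large $j$. Since the volumes are bounded, $E_j$ is null for large $j$. Every infinite run passes through $E_j$, so Lemma 3.3 completes the proof. □

The argument for $v\in I^n$ used only the first centering step. Thus, for $\theta>3/4$, small $\nu$ and any $k\ge1$, an iterate with $v\le e$ and $\max_iv_i>\tau$ breaks down in the very next major iteration. In particular, exact centering does not raise the threshold.

## 6. General Problems

Without uniqueness, the order of the update that can be guaranteed near the optimum is $1/\sqrt n$.

**Theorem 6.1** *Let $\theta\le1/(3\sqrt n)$ and $k\ge1$. There is $\nu_0>0$ such that every run of $\mathcal A(\theta,1,k)$ that starts with $\nu\le\nu_0$ and $\sigma\le1/6$ is infinite.*

**Proof.** Apply Lemma 4.3 to the feasibility step. Here $f=2(e-v)+\theta v$, $w=v+\alpha$ and $2e-w=r(v+\gamma)$. Hence $2(w-e)=\theta v+\alpha-r\gamma$, and for small $\nu$
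$$\|w-e\|\le\sigma+\theta\|v\|+\frac{K\nu}2\le\frac59+\frac{K\nu}2\le\frac35 .$$
So the step succeeds.

Since $1-g(w_i)=\psi(|1-w_i|)$ and $\psi(t)/t$ increases, $\|e-g(w)\|\le\psi(3/5)=1/5$. For $\theta\le1/3$ we have $\lambda\le1+0.7\theta$, and thus
$$\|e-\lambda g(w)\|\le(\lambda-1)\sqrt n+\lambda/5<1/2 .$$
By Lemma 3.2, the centering steps succeed and give $\sigma\le\psi(1/2)<1/6$. The claim follows by induction. □

**Theorem 6.2** *For every $n\ge3969$ there is a problem with $n$ variables, having an optimal pair with $\|x+s\|_\infty\le\zeta$, with the following property. If $42/\sqrt n\le\theta\le2/3$ and $k\ge1$, then every run of $\mathcal A(\theta,1,k)$ breaks down, whatever its starting level and starting point.*

**Proof.** Let $\ell=\lfloor\sqrt n\rfloor-1$ and $N=n-2$. Then $N\ge\ell(\ell+1)$, and $\varepsilon:=2/(\ell-1)\le\theta/20$. Choose $A$ with kernel spanned by
$$u=(-\ell,\ell,1,\dots,1)^T,$$
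and let $b=Ae$, $c=0$ and $\zeta=1$. The pair $(e,0)$ is optimal. We have $p=x$ and $q=s/\nu$, and points of $\mathcal F_\nu^+$ satisfy
$$x=e+tu,\qquad |t|<1/\ell,\qquad q_1=q_2+\frac N\ell(\bar q-1), \tag{5}$$
where $\bar q$ is the mean of $q_3,\dots,q_n$. Suppose that some run is infinite. We derive two incompatible bounds on $r\bar q'$ after a feasibility step, where $r=1-\theta$.

*Upper bound.* After a centering step we have $xq\le e$, and we claim that $q_1\le x_1$. If $t\le0$, then $x_1\ge1$ and the claim is clear. If $t>0$, then $q_2\le1$ and $\bar q\le1/(1+t)$, so
$$q_1\le1-\frac{Nt}{\ell(1+t)}\le1-\frac{Nt}{\ell+1}\le1-\ell t=x_1 .$$
In the next feasibility step, (4) and $x_1'>0$ give $rq_1'<2\sqrt{q_1/x_1}\le2$. From (5) and $q_2'>0$ we obtain
$$r\bar q'<r+2\ell/N\le1-\theta+2/\ell . \tag{6}$$

*Lower bound.* Fix $i\ge3$, and let $a_j\in(0,1]$ be the value of $g(w_i)$ in the $j$th Newton step. By (5), the ratio $x_i'/x_i$ always lies between $1/(1+\varepsilon)$ and $1+\varepsilon$. Moreover, $\lambda\le1+1.1\theta$ for $\theta\le2/3$. Hence in step $j+1$
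$$\frac{a_j}{1+\varepsilon}\le w_i\le\lambda(1+\varepsilon)\le1+1.2\theta .$$

Let $L=1-0.6\theta$. Since $\theta\le2/3$, we have $g(1+1.2\theta)\ge L$. Also $g(L)\ge L$, so $g\ge L$ on $[L,1+1.2\theta]$ by concavity. If $w_i<L$, then
$$g(w_i)\ge w_i\sqrt{2/L-1}\ge(1+0.6\theta)w_i .$$
Therefore
$$a_{j+1}\ge\min\Big\{L,\ \frac{1+0.6\theta}{1+0.05\theta}\,a_j\Big\},$$
and eventually $a_j\ge L$ for all $j$ and all $i\ge3$.

In any later feasibility step, $L/(1+\varepsilon)\le w_i\le1+\varepsilon$, so $|1-w_i|\le0.65\theta$. It follows that
$$rq_i'=\frac{g(w_i)^2}{x_i'}\ge\frac{1-0.3\theta}{1+1/\ell}\ge1-0.3\theta-1/\ell .$$
Together with (6), this gives $0.7\theta<3/\ell$. That contradicts $\theta\ge40/(\ell-1)$. □

In this example the central path of the perturbed problems is the straight line $(e,\nu e)$. The breakdown is caused by the algorithm, and the next section shows that it is not inevitable once the centering steps are deleted.

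## 7. The Algorithm without Centering Steps

Let $k=0$, $r=1-\theta$ and $t_*=\beta/(1-\theta/2)^2$. A major iteration is the smooth map $G(z,\nu)=(z',r\nu)$. By (4), its only fixed point with $p,q>0$ is $(z_*,0)$, where $z_*=z_{t_*e}$.

**Lemma 7.1** *The eigenvalues of the derivative of $G$ at $(z_*,0)$ are*
$$1-\theta,\qquad \frac\theta2,\qquad -\frac{\theta}{2(1-\theta)},$$
*with multiplicities $1$, $\dim U$ and $\dim V$, respectively.*

**Proof.** The derivative is block triangular, and the variable $\nu$ contributes the eigenvalue $r$. At $\nu=0$, equation (4) reads $p'/p+rq'/q=2\sqrt{\beta/(pq)}$. Differentiating at the fixed point gives
$$\frac{\mathrm dp'}{p}+r\frac{\mathrm dq'}{q}=\frac\theta2\Big(\frac{\mathrm dp}{p}-\frac{\mathrm dq}{q}\Big).$$
The terms in $p$ lie in $U/p$, and those in $q$ lie in $V/q$. These spaces are orthogonal because $pq=t_*e$. Hence $\mathrm dp'=\frac\theta2\mathrm dp$ and $\mathrm dq'=-\frac{\theta}{2r}\mathrm dq$. □

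**Theorem 7.2** *Consider $\mathcal A(\theta,\beta,0)$ with any $\beta>0$.*

(a) *If $\theta<2/3$, then every run that starts with $\nu+\|xs/\mu-t_*e\|$ sufficiently small is infinite, and $xs/\mu\to t_*e$.*

(b) *If $\theta>2/3$, then at every level the starting points of infinite runs along which $xs/\mu$ converges to a positive vector form a null set.*

**Proof.** (a) All eigenvalues lie inside the unit circle, so the fixed point is attracting. By Lemma 4.2(c), the starting point is close to it.

(b) By Lemma 4.2(c), such a run converges in the variables $(z,\nu)$. The limit is a fixed point, hence equals $(z_*,0)$. This point is hyperbolic, all its eigenvalues are nonzero, and its unstable subspace has dimension $\dim V\ge1$.

By the stable manifold theorem [9], the orbits that stay near it lie in a smooth manifold of dimension $\dim U+1$, tangent to the stable subspace. The unstable subspace lies in $\{\nu=0\}$, so this manifold is transversal to the levels of $\nu$. It therefore meets each small level in a set of dimension $\dim U<n$, which is null. Lemma 3.3 finishes the proof. □

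**Corollary 7.3** *On the problem of Theorem 6.2, let $42/\sqrt n\le\theta<2/3$. Then $\mathcal A(\theta,1,0)$ has infinite runs from a nonempty open set at every sufficiently small level. For $k\ge1$, $\mathcal A(\theta,1,k)$ has none.*

**Remark.** The computation in Lemma 7.1 applies to any smooth transformation $\varphi$ with $\varphi'>0$. Let $H(t)=t+(\varphi(1)-\varphi(t))/\varphi'(t)$, and suppose that $H(t_0)=(1-\theta)t_0$ with $t_0>0$. Equation (4) becomes $qp'+rpq'=pq+\beta H(pq/\beta)$. At the fixed point with $pq=\beta t_0e$, the eigenvalues on $U$ and $V$ are
$$\theta+H'(t_0)\qquad\text{and}\qquad \frac{H'(t_0)}{1-\theta}.$$
For $\varphi(t)=t^a$ with $0<a\le1$, we get $H'(t_0)=-(1-a)\theta$, so the stability threshold is $1/(2-a)$. For $\varphi(t)=t-\sqrt t$, introduced in [5], we get $H'(t_0)=\theta(1-\theta)/2$, so the fixed point is attracting for every $\theta<1$.

## 8. A New Primal-Dual Algorithm

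At $\nu=0$, a centering step fixes the point with $pq=e$, whereas the feasibility step fixes the point with $pq=t_*e$. The two steps agree precisely when
$$\beta=(1-\theta/2)^2=(1+r)^2/4 .$$
Changing the target follows the idea of [6, 11], but the value used there is $\beta=1-\theta$. From an exact center, our step coincides with an affine scaling predictor step of length $\theta$, as in [12].

**Lemma 8.1** *If $\sigma\le1/2$ and $\sigma+K\nu<r$, then the step of type $(r,(1+r)^2/4)$ succeeds, and*
$$\sigma(x's',r\mu)\le\frac{\sigma+K\nu}{r}.$$

**Proof.** In Lemma 4.3 we have $f=(1+r)(e-v)$. Put $\delta=e-dq'$. By (4), $p'/d=e+r\delta$, so $\alpha-\gamma=(1+r)\delta$. Hence $\|\delta\|\le(\sigma+K\nu)/r<1$, and the step succeeds.

The number $\sqrt{p_i'q_i'}$ is the geometric mean of $1+r\delta_i$ and $1-\delta_i$. It therefore differs from $1$ by at most $|\delta_i|$. □

**Theorem 8.2** *Let $0<\theta<1$ and $\beta=(1-\theta/2)^2$. There is $\nu_0>0$ such that every run of $\mathcal A(\theta,\beta,1)$ that starts with $\nu\le\nu_0$ and $\sigma\le(1-\theta)^2/4$ is infinite, and $\sigma\to0$.*

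**Proof.** Let $r=1-\theta$, and choose $\nu_0$ with $K\nu_0\le r^2/4$. By Lemmas 8.1 and 3.2, both steps succeed, and the new proximity is at most
$$\frac{(\sigma+K\nu)^2}{r^2}\le\frac{\sigma+K\nu}{2}\le\frac{r^2}4 .$$
Both claims follow by induction, since $\nu\to0$. □

The algorithm in Figure 2 uses this step without knowing $K$ or $\nu_0$. Its two candidate feasibility steps have the same coefficient matrix.

> **Retargeted infeasible algorithm**
>
> **begin**
> &emsp;$(x,y,s):=(\zeta e,0,\zeta e)$; $\mu:=\zeta^2$; $\nu:=1$;
> &emsp;**while** $\max(x^Ts,\|b-Ax\|,\|c-A^Ty-s\|)\ge\epsilon$ **do begin**
> &emsp;&emsp;$r:=(\sigma(xs,\mu)+\nu)^{1/3}$;
> &emsp;&emsp;**if** $r\le1/2$ and the step of type $(r,(1+r)^2/4)$ succeeds with $\sigma(x's',r\mu)<1/4$
> &emsp;&emsp;&emsp;**then** take that step
> &emsp;&emsp;&emsp;**else** set $r:=1-1/(8n)$ and take the step of type $(r,1)$;
> &emsp;&emsp;$\mu:=r\mu$; $\nu:=r\nu$;
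> &emsp;&emsp;take one centering step;
> &emsp;**end**
> **end.**

FIGURE 2. Retargeted algorithm with one centering step

**Theorem 8.3** *Suppose that some optimal pair satisfies $\|x+s\|_\infty\le\zeta$. The algorithm of Figure 2 is well defined and stops after at most*
$$\left\lceil8n\log\frac{\max\{n\zeta^2,\|r_b^0\|,\|r_c^0\|\}}{\epsilon}\right\rceil$$
*major iterations, for $0<\epsilon<n\zeta^2$. Without the stopping test, $\nu$ tends to zero Q-superlinearly, with R-order at least $4/3$. The residuals and the gap $x^Ts$ are $O(\nu)$.*

**Proof.** We use [4, Corollaries 7.2 and 7.3]: under the assumption on $\zeta$, if $\sigma<1/16$, then the step of type $(r,1)$ with $r=1-1/(8n)$ succeeds and gives $\sigma(x's',r\mu)<1/4$. By Lemma 3.2, either branch therefore restores $\sigma<1/16$.

Each major iteration multiplies $\nu$ by at most $1-1/(8n)$. The residuals are $\nu r_b^0$ and $\nu r_c^0$, and $x^Ts\le n\zeta^2\nu$ by Lemma 3.1. This proves the iteration bound.

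For small $\nu$, the trial value satisfies $r\le1/2$ and
$$\frac{\sigma+K\nu}{r}\le\sigma^{2/3}+K\nu^{2/3}<\frac14 ,$$
because $16^{-2/3}<0.16$. By Lemma 8.1, the first branch is eventually always taken. The values after a major iteration then satisfy
$$\sigma_+\le2\sigma^{4/3}+2K^2\nu^{4/3},\qquad \nu_+=\nu(\sigma+\nu)^{1/3}.$$
Since $2\sigma^{1/3}<0.8$, we get $\sigma\to0$. Hence $\nu_+/\nu\to0$. Finally,
$$\sigma_++\nu_+\le(3+2K^2)(\sigma+\nu)^{4/3},$$
which gives the R-order. □

## 9. Conclusion

We have determined how the square root full-Newton step method responds to a constant update near the optimum. With one centering step, the threshold is $3/4$ on problems with a unique solution, but on other problems it can fall to the order $1/\sqrt n$. Without centering steps, local stability is lost at $2/3$ on every problem satisfying our assumptions. With the target $(1-\theta/2)^2\mu$, one centering step locally sustains every $\theta<1$.

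We have not treated the boundary value $\theta=3/4$ in Theorem 5.4, the boundary value $\theta=2/3$ in Theorem 7.2, or damped steps. Theorem 5.4(b) is proved only for one centering step, and it makes no claim about a prescribed starting point. We do not know whether the order $4/3$ can be improved with one centering step.
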